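# Tight Sample Complexity of Deep Stochastic Nested Problems with and without Hidden Smoothness

Claude

*Autonomous unpublished manuscript*

## Abstract

A stochastic bilevel problem with a strongly convex lower level needs the same order of samples as a single-level problem. For alternating SGD, Chen, Sun and Yin traced this to the *hidden smoothness* of the lower-level solution. We determine what happens when levels are added and the assumptions stay the same: Lipschitz gradients and Hessians, unbiased estimates of both, and strong convexity at each level.

With $L\ge3$ strongly convex levels of sufficiently large fixed dimension, the optimal number of samples for squared error $\epsilon$ is
$$\widetilde\Theta\big(\epsilon^{-2^{2^{L-3}}}\big).$$
Each level therefore *squares the exponent*, which equals $2,4,16,256$ for three to six levels. The lower bound holds for every estimator, and each additional derivative postpones it by exactly one level.

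If hidden smoothness is imposed at every level, the exponent instead grows by a factor $3/2$ per level in fixed dimension, and by a factor $2$ in dimension-free bounds. In particular, finding an $\epsilon$-stationary point of a nonconvex top level takes $\Theta(\epsilon^{-1-2^{L-2}})$ samples. Min-max and compositional problems, by contrast, keep the complexity $O(\epsilon^{-2})$ at every depth.

## 1 Introduction

Stochastic gradient descent (SGD) finds an $\epsilon$-stationary point of a smooth function, meaning $\|\nabla F(x)\|^2\le\epsilon$, from $O(\epsilon^{-2})$ samples. This order is optimal [3]. Chen, Sun and Yin [7] proved that their alternating method, ALSET, attains it on bilevel, min-max and compositional problems. Their proof rests on the fact that the lower-level solution has a Lipschitz Jacobian.

This raises the question of whether nesting is free in general. Deeper hierarchies arise in sequential games, and when hyperparameter tuning is combined with adversarial training [9, 15].

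Consider $L$ levels. Level $j$ chooses $x_j\in\mathbb R^{d_j}$, anticipating the responses of all later levels. Write $z_j=(x_1,\dots,x_j)$. The objective $f_j(z_L)=\mathbb E_\xi[f_j(z_L;\xi)]$ of level $j$ may depend on all variables. Starting from $R_L(z_L)=z_L$, define for decreasing $j$

$$
\begin{aligned}
F_j(z_j)&:=f_j(R_j(z_j)) &&\text{(reduced objective)}\\
y_j(z_{j-1})&:=\arg\min_{x_j}F_j(z_{j-1},x_j) &&\text{(response)}\\
R_{j-1}(z_{j-1})&:=R_j\big(z_{j-1},y_j(z_{j-1})\big) &&\text{(outcome)}.
\end{aligned}\tag{1}
$$

The task is to minimize $F:=F_1$. For $L=2$ this is the problem of [7].

Each $\arg\min$ in (1) uses up one derivative. If the data have Lipschitz Hessians, then $y_L$ has a Lipschitz Jacobian. However, $y_{L-1}$ may be only Lipschitz, and earlier responses only Hölder continuous. Existing analyses avoid this in two ways. One is to let no lower-level objective depend on later variables, as in compositional problems [4, 16, 17]. The other is to assume one more derivative for each added level [9].

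The **main goal** of this paper is to find the optimal sample complexity of (1) when the depth grows and the smoothness does not, and to measure how much hidden smoothness changes it.

### 1.1 Main results

Our contributions, collected in Table 1, are as follows.

**C1)** Under the assumptions of [7] on the data, we prove that the optimal complexity is $\widetilde\Theta(\epsilon^{-2^{2^{L-3}}})$. With $p$ Lipschitz derivatives in place of two, the exponent is $2^{2^{L-p-1}}$. The lower bound comes from a hierarchy in which a perturbation travels up and down exponentially many times and is amplified by a square root on each trip.

**C2)** We determine the optimal complexity when hidden smoothness holds at every level, with no logarithmic gap. The exponent drops from doubly to singly exponential in $L$. Dimension-free bounds also become possible, and we show that they are impossible without this assumption.

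**C3)** We conclude that the three classes unified in [7] separate at depth three. Min-max and compositional problems still need $O(\epsilon^{-2})$ samples. General problems need $\Theta(\epsilon^{-3})$ even with hidden smoothness, so no modification of alternating SGD can restore the single-level rate.

| Top level | Hidden smoothness | Dimension | $L=2$ | $3$ | $4$ | $5$ | $6$ | $L\ge3$ |
|---|---|---|---|---|---|---|---|---|
| strongly convex | not assumed | fixed | 1 | 2 | 4 | 16 | 256 | $2^{2^{L-3}}$ |
| strongly convex | not assumed | arbitrary | 1 | ∞ | ∞ | ∞ | ∞ | ∞ |
| strongly convex | assumed | fixed | 1 | 2 | 3 | 4.5 | 6.75 | $2(3/2)^{L-3}$ |
| strongly convex | assumed | arbitrary | 1 | 2 | 4 | 8 | 16 | $2^{L-2}$ |
| nonconvex | assumed | arbitrary | 2 | 3 | 5 | 9 | 17 | $1+2^{L-2}$ |

*Table 1: The exponent $a$ in the optimal sample complexity $\epsilon^{-a}$ with stochastic gradients and Hessians. The column $L=2$ was known [2, 3, 7].*

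### 1.2 Other related works

**Stochastic bilevel optimization.** Rates with stochastic Hessians appear in [2, 7, 8, 12]. With gradients alone, the optimal complexity in our convention is $\epsilon^{-3}$. The lower bound was proved for a restricted oracle in [13], and for the standard oracle by Gu, Wu and Yang [10] and Pan and Yang [14].

These are the closest lower bounds to ours. From them we borrow the clipped coupling in Lemma 1, and the idea of placing only the next link of a hard chain in the lower level. The chain, its random rotation and the Bernoulli oracle go back to [3, 6]. Our new ingredients are the recursive amplification of Lemma 2 and the variable clipping width of Lemma 3.

**Multilevel optimization.** Multilevel linear programs are hard for the polynomial hierarchy [11], but their reduced problems are nonconvex. A gradient method for smooth problems is given in [15]. Giovannelli, Kent and Vicente [9] analyze a stochastic trilevel method using third derivatives and strongly convex reduced objectives. They ask how the accuracy at one level determines the precision needed below it. Our results answer this for data of fixed smoothness.

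**Multilevel compositional optimization.** Exponents independent of depth are known for compositions [4] and for chains of coupled sequences [16]. Chains of implicit maps are studied in [17]. In these settings, no lower level anticipates the response of another.

**Organization.** Section 2 states the results and the main lemmas. Section 3 treats min-max and compositional problems, and Section 4 concludes. Full proofs are in Appendices A–C.

## 2 Tight Analysis of Deep Stochastic Nested Problems

### 2.1 Preliminaries

We use Euclidean norms for vectors and operator norms for matrices and higher derivatives $D^s$. Subscripts such as $\nabla_{>j}$ and $\nabla^2_{ii}$ select blocks of variables. The smoothness order is $p=2$ except in Theorem 1 and its proof.

**Assumption 1 (Lipschitz continuity).** The derivatives of $f_j$ of orders $1,\dots,\min\{j,p\}$ are $\ell$-Lipschitz. Also $\|\nabla f_j(0)\|\le\ell$, and $\|\nabla_{>j}f_j\|\le\ell$ everywhere.

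**Assumption 2 (Strong convexity).** For $j\ge2$, the function $F_j(z_{j-1},\cdot)$ is $\mu$-strongly convex.

**Assumption 3 (Stochastic derivatives).** One sample returns the derivatives in Assumption 1 of the functions $f_j(\cdot\,;\xi)$, at a chosen point and for a fresh $\xi$. They are unbiased, with mean squared error at most $\sigma^2$.

For $L=2$ these are the assumptions of [7], apart from the choice of matrix norm, the normalization at the origin, and our not requiring $f_1$ to be Lipschitz in $x_1$. Some of our results also use the following condition.

**Assumption 4 (Hidden smoothness at every level).** For $j\ge2$, both $\nabla F_j$ and $\nabla^2F_j$ are $\ell$-Lipschitz.

This asks of every lower level what [7] asks of its single one. It is automatic for $L=2$.

**Proposition 1.** *Under Assumptions 1, 2 and 4, the maps $y_j$, $\nabla y_j$ $(j\ge2)$ and $\nabla F$ are Lipschitz. Moreover $\nabla F_j(z_j)=g_j$, where $g_L=\nabla f_j$ and*
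$$
v_i=[\nabla^2_{ii}F_i]^{-1}[g_i]_i,\qquad g_{i-1}=[g_i]_{<i}-\nabla^2_{<i,\,i}F_i\,v_i\qquad(i=L,\dots,j+1).\tag{2}
$$
*All derivatives are evaluated along the outcome $R_j(z_j)$.*

We consider two goals.

- In the *strongly convex case*, $F$ is $\mu$-strongly convex with minimizer $x^*$, and we seek $\|\hat x-x^*\|^2\le\epsilon$.
- In the *nonconvex case*, $F(0)-\inf F\le\Delta$, and we seek $\|\nabla F(\hat x)\|^2\le\epsilon$.

The *sample complexity* is the least number of samples with which some randomized adaptive algorithm meets the goal with probability $2/3$ on every problem in the class. In *fixed dimension*, all $d_j\le d$ and constants may depend on $d$. The *dimension-free* complexity is the supremum over all dimensions.

All bounds are for small $\epsilon$. Constants $c,C$ may depend on $L,p,\ell,\mu,\sigma,\Delta$, and a tilde hides powers of $\log(1/\epsilon)$. The upper bounds hold for all parameter values. The lower bounds hold whenever $\mu\le\frac12$, $\sigma,\Delta\ge1$, and $\ell$ exceeds a constant depending on $L$.

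### 2.2 Main results: Optimal sample complexity

Without Assumption 4, $F$ need not be differentiable. We therefore begin with the strongly convex case. Algorithm 1 uses gradients on the last $p$ levels and function values on the others.

> **Algorithm 1: Outcome$(j,z_j)$, an estimate of $R_j(z_j)$**
> 1. If $j=L$, return $z_L$.
> 2. If $j\ge L-p$, find $\hat x_{j+1}$ by projected gradient descent on $F_{j+1}(z_j,\cdot)$. Otherwise find it by the value search of Lemma 5.
> 3. Obtain each gradient or value needed in line 2 by calling Outcome$(j+1,\cdot)$ and averaging samples.
> 4. Return Outcome$(j+1,(z_j,\hat x_{j+1}))$.

**Theorem 1 (Without hidden smoothness).** *Let $p\ge1$, $L\ge p+1$ and $d\ge2^{L-p-1}$. Under Assumptions 1–3, the sample complexity of the strongly convex case in fixed dimension $d$ is*
$$
\widetilde\Theta\big(\epsilon^{-2^{2^{L-p-1}}}\big).
$$
*Algorithm 1, started at $j=0$, attains this bound. The lower bound has no logarithmic loss, and holds even if each sample reveals the entire functions $f_j(\cdot\,;\xi)$.*

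**Discussion of Theorem 1.** The obstruction is statistical, so it also applies to empirical risk minimization and to methods that reuse samples. With five levels and $p=2$, no estimator based on $N$ samples has worst-case squared error $o(N^{-1/16})$.

In the hard problems, the Hessian of every reduced objective in its own variable lies between $\frac12I$ and $\frac32I$. This includes $F$, so the lower bound also holds for finding an $\epsilon$-stationary point. All objectives except $f_L$ are known quadratics.

Under Assumption 4 we can use gradients at every level.

> **Algorithm 2: Gradient$(j,z_j,\delta)$, an estimate of $\nabla F_j(z_j)$**
> 1. For $i=j+1,\dots,L$, find $\hat x_i$ by projected gradient descent, calling Gradient$(i,\cdot,\cdot)$ with geometrically decreasing tolerances down to $\delta$.
> 2. Average samples of $\nabla f_j$ at the resulting point.
> 3. Run recursion (2), solving each linear system iteratively. Use sampled Hessians for products with $\nabla^2F_L$. For $i<L$, use a difference quotient of Gradient$(i,\cdot,\delta^2)$ with step $\delta$, where $\delta$ is the current tolerance.

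**Theorem 2 (Nonconvex, with hidden smoothness).** *Let $L\ge2$. Under Assumptions 1–4, the dimension-free sample complexity of the nonconvex case is*
$$\Theta\big(\epsilon^{-1-2^{L-2}}\big).$$
*If samples return gradients only, it is $\Theta(\epsilon^{-1-2^{L-1}})$.*

For $L=2$ this recovers the rate of [7] and that of [10, 14]. The next theorem allows a direct comparison with Theorem 1.

**Theorem 3 (What hidden smoothness buys).** *Let $L\ge3$, and consider the strongly convex case under Assumptions 1–3.*

1. *With Assumption 4, the sample complexity in any fixed dimension is $\Theta(\epsilon^{-2(3/2)^{L-3}})$.*
2. *With Assumption 4, the dimension-free sample complexity is $\Theta(\epsilon^{-2^{L-2}})$.*
3. *Without Assumption 4, the dimension-free sample complexity is infinite.*

### 2.3 Proof sketch

Suppose $R_j$ is $\theta$-Hölder and can be computed within $\delta^\theta$. Then $F_j$ is known within $\delta^\theta$, and its minimizer within $\delta^{\theta/2}$. The later levels respond to this inexact minimizer, so $R_{j-1}$ is known only within $\delta^{\theta^2/2}$. This leads to the exponents
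$$
\theta_p=1,\qquad\theta_{n+1}=\theta_n^2/2,\qquad\text{that is,}\qquad 2/\theta_n=2^{2^{n-p}}.\tag{3}
$$
The main work is to show that both losses occur, at every level, in a single problem.

Fix a smooth even $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-1,1]$ and $0$ outside $(-2,2)$. Put $\psi_h(w)=w\chi(w/h)$. Choose $B\ge1$ such that $|\psi_h^{(s)}|\le2^{-p-1}Bh^{1-s}$ for $0\le s\le p+1$. Call a smooth real function $P$ **$(a,\lambda)$-small** if
$$\|D^sP\|\le a\lambda^{-s}\qquad(0\le s\le p+1).$$

**Lemma 1 (One level).** *Let $P$ be $(a,\lambda)$-small and $h\ge\max\{\lambda,2Ba\}$. Then $P(u)\psi_h(w)$ is $(Bah,\lambda)$-small. For each $u$, the function*
$$w\mapsto\tfrac12w^2-P(u)\psi_h(w)$$
*has second derivative in $[\frac12,\frac32]$ and is minimized at $w=P(u)$.*

With $h$ of order $a$, a perturbation of size $a^2$ thus produces a response of size $a$.

An **$n$-level circuit** is a hierarchy of the form (1), with a parameter $u$ and variables $w_1,\dots,w_n$ of dimension at most $2^{n-p}$, that has three properties.

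- The objective of level $i<n$ is $\frac12\|w_i\|^2$ minus a sum of at most $2^{n-p}$ coordinates of later levels.
- The objective of level $n$ is $\frac12\|w_n\|^2$ minus a sum of at most $2^{n-p}$ terms, each $(1,1)$-small.
- The Hessian of every reduced objective in its own variable lies between $\frac12I$ and $\frac32I$.

The circuit *computes* $P$ if a designated output coordinate equals $P(u)$ at the solution, for every $u$.

**Lemma 2 (Recursive amplification).** *For every $n\ge p$ there is $c_n\in(0,1]$ such that, for all $\lambda\in(0,1]$, every $(c_n\lambda^{\theta_n},\lambda)$-small function $P$ is computed by an $n$-level circuit. One last-level term $S$ of this circuit is $(\lambda^{p+1},\lambda)$-small, and replacing $S$ by $-S$ gives a circuit computing $-P$.*

The proof places two $n$-level circuits side by side under one new level. The first amplifies the perturbation that the new level sees. The second amplifies the decision that the new level makes. One extra level thus doubles the number of square roots.

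Assumption 4 rules out the second circuit, because all responses are then Lipschitz. It also weakens the square root to a power $2/3$. In high dimension, however, a perturbation has to be hidden only where its argument $t=\langle u,x_1\rangle$, for an unknown direction $u$, is close to zero. We exploit this by letting the clipping width depend on $t$.

For $\frac16\ge r\ge h_2\ge\dots\ge h_L>0$, define
$$
H_j(t)=\sqrt{t^2+h_j^2},\qquad P_1=r\psi_r(t),\qquad P_j=P_{j-1}\cdot\psi_{H_j(t)}(x_j).\tag{4}
$$

**Lemma 3 (Variable widths).** *For $|t|\le2r$, $j\ge2$ and $0\le s\le3$, we have $|P_{j-1}|\le H_j$ and*
$$
\|D^sP_j\|\le C\,rH_2\cdots H_{j-1}\,H_j^{2-s},\tag{5}
$$
*where $C$ depends only on $L$. If $h_j=r^{2^{j-2}}$ for all $j$, the right side is at most $CH_j^{3-s}$.*

Third derivatives therefore stay bounded everywhere, while the Hessian of $P_L$ near $t=0$ has size only $r^{2^{L-2}}$.

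## 3 Applications to Stochastic Min-Max and Compositional Problems

The two special classes treated in [7] escape these lower bounds. Both statements below follow from Algorithm 2 and are proved in Appendix B.4.

### 3.1 Stochastic min-max problems

**Proposition 2.** *Suppose each $f_j$ equals $f$ or $-f$, where $\nabla f$ is $\ell$-Lipschitz and $\|\nabla f(0)\|\le\ell$. Let Assumption 2 hold, and let Assumption 3 hold for gradients. For every fixed $L$, the nonconvex case has dimension-free sample complexity $O(\epsilon^{-2})$.*

Here each level depends on the next only through its optimal value, so no derivative is lost.

### 3.2 Stochastic compositional problems

**Proposition 3.** *Let Assumptions 1–3 hold, and suppose $f_j$ depends only on $z_j$ for each $j\ge2$. For every fixed $L$, the nonconvex case has dimension-free sample complexity $O(\epsilon^{-2})$.*

Here $F$ is a composition of implicit maps. Rates of this kind are known [4, 16], and we include the statement for contrast. Together, the two propositions locate the cost of depth in lower levels that anticipate followers whose objectives are neither equal nor opposite to their own.

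## 4 Conclusions

Under the standard assumptions, nesting is free for two levels and no more. Beyond that, each level squares the exponent of the sample complexity. Hidden smoothness reduces the squaring to multiplication by $3/2$ or $2$.

These are worst-case results, and the constants depend on $L$. Our algorithms use nested loops, and we do not know whether a single loop can attain Theorem 2. Theorem 1 leaves a logarithmic gap and needs $2^{L-p-1}$ coordinates per level. For scalar levels, its proof without the second circuit gives the lower bound $\Omega(\epsilon^{-2^{L-p}})$, and we have not determined the optimal exponent.

## Appendix A. Proof for problems without hidden smoothness

### A.1 Auxiliary lemmas

**Lemma 4 (Boundedness).** *On every ball centered at the origin, $R_j$, $y_j$ and $F_j-f_j(0)$ are bounded by constants depending only on the radius and on $L,\ell,\mu$. In the strongly convex case, $\|x^*\|\le C$.*

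*Proof.* We use downward induction on $j$. If $R_j$ is bounded on balls, so is $F_j-f_j(0)$, because $\|\nabla f_j(z)\|\le\ell(1+\|z\|)$.

Let $\phi=F_j(z_{j-1},\cdot)$ have minimizer $y$ with $\|y\|\ge1$. Convexity and strong convexity give
$$\phi(y/\|y\|)-\phi(0)\le\frac{\phi(y)-\phi(0)}{\|y\|}\le-\frac\mu2\|y\|.$$
The left side is bounded, so $y$ is bounded. Hence $R_{j-1}$ is bounded. ∎

The next lemma uses a standard three-point search (see [1]).

**Lemma 5 (Value search).** *Let $\phi$ be convex and $C$-Lipschitz on a cube of side $C$ in $\mathbb R^d$, and suppose it can be evaluated with error at most $\eta\le\frac12$. Then $O(\log^d(1/\eta))$ evaluations yield a point that is $O_d(\eta)$-optimal on the cube.*

*Proof.* For $d=1$, maintain an interval containing a minimizer, with quartile points $s_1<s_2<s_3$. If the estimate at $s_1$ exceeds that at $s_2$ by more than $2\eta$, then $\phi(s_1)>\phi(s_2)$, and we discard the first quarter. Treat $s_3$ symmetrically.

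If neither test applies, then $\phi(s_1),\phi(s_3)\le\phi(s_2)+4\eta$. Convexity gives $\phi\ge\phi(s_2)-8\eta$ on the interval, and we return $s_2$. After $O(\log(1/\eta))$ discards, every remaining point is $\eta$-optimal, and we stop.

For $d>1$, apply this search to the convex Lipschitz function $s\mapsto\min_{x'}\phi(s,x')$. By induction, its value and a near-minimizer $x'$ are available with error $O_{d-1}(\eta)$ in value. ∎

**Lemma 6 (Two-point bound).** *Suppose two problems differ only in the sign of a term $S$ of $f_L$, whose derivatives of orders $1,\dots,p$ are bounded by $\eta\le\frac12$. Suppose also that no output meets the goal for both. Then there are sample distributions with $\sigma\le1$ under which at least $1/(18\eta^2)$ samples are necessary, even if entire sample functions are revealed.*

*Proof.* Replace $\pm S$ by $\xi S/\eta$, where $\xi\in\{-1,1\}$ has mean $\pm\eta$. This satisfies Assumption 3, and the two problems now differ only in the law of $\xi$.

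The Kullback–Leibler divergence between the two laws is $\eta\log\frac{1+\eta}{1-\eta}\le4\eta^2$. By Pinsker's inequality, the laws of $N$ samples are within $\eta\sqrt{2N}$ in total variation. Success on both problems requires this distance to be at least $\frac13$. ∎

### A.2 Proof of Lemma 1

The smallness bound follows from Leibniz's rule and $h\ge\lambda$. Next, $|P\psi_h''|\le Ba/h\le\frac12$, which bounds the second derivative. Finally, $|P(u)|\le h$ and $\psi_h'=1$ on $[-h,h]$, so the first derivative vanishes at $w=P(u)$. ∎

### A.3 Proof of Lemma 2

*Base case $n=p$.* Let $c_p=1/(2B^p)$. With scalar variables $w_i$, put $Q_0=P$ and $Q_i=Q_{i-1}\psi_\lambda(w_i)$. Lemma 1 applies at each step with $h=\lambda$, and shows that $Q_i$ is $(c_pB^i\lambda^{i+1},\lambda)$-small.

Give level $p$ the objective $\frac12w_p^2-Q_p$, and give level $i<p$ the objective $\frac12w_i^2-w_{i+1}$. By Lemma 1 and downward induction, level $i$ has reduced objective $\frac12w_i^2-Q_i$ and response $Q_{i-1}$. So the output $w_1$ equals $P$. Take $S=Q_p$. Changing its sign changes the sign of every $Q_i$.

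*Step from $n$ to $n+1$.* Write $\theta=\theta_n$ and set
$$
h=\lambda^{\theta/2},\qquad b=\frac{c_nh}{2B},\qquad c_{n+1}=\frac{c_n^2}{2B^2},\qquad a=c_{n+1}\lambda^{\theta^2/2}.\tag{6}
$$
Let $P$ be $(a,\lambda)$-small. Then $Q=(b/a)P$ is $(b,\lambda)$-small. We apply the induction hypothesis twice.

- Since $h\ge\max\{\lambda,2Bb\}$ and $Bbh\le c_n\lambda^\theta$, Lemma 1 shows that $Q(u)\psi_h(w)$ is $(c_n\lambda^\theta,\lambda)$-small. Some $n$-level circuit I, with parameter $(u,w)$, computes it.
- The function $(a/b)\psi_b(w)$ is $(Ba,b)$-small. Since $\theta\le1$, we have $Ba=c_n\frac{c_n}{2B}h^\theta\le c_nb^\theta$. By the hypothesis at scale $b$, some $n$-level circuit II, with parameter $w$, computes it.

Give I and II disjoint variables and add their objectives level by level. For fixed $(u,w)$, downward induction shows that each reduced objective of the sum is the sum of the two separate reduced objectives. So both circuits keep their responses and their Hessian bounds. The dimensions and the numbers of terms at most double.

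Now add a first level with scalar variable $w$ and objective $\frac12w^2$ minus the output of I. Its reduced objective is $\frac12w^2-Q(u)\psi_h(w)$, so its response is $Q(u)$ by Lemma 1. Because $|Q|\le b$, the output of II then equals
$$(a/b)\psi_b(Q(u))=P(u).$$
We designate this coordinate as the output.

Let $S$ be the distinguished term of I. Changing its sign replaces $Q$ by $-Q$, and hence $P$ by $-P$. ∎

### A.4 Proof of Theorem 1: lower bound

Take $n=L-1$, and let $h,b$ be as in (6). Apply Lemma 1 to the constant function $b$. It shows that $b\psi_h(x_1)$ is $(c_n\lambda^{\theta_n},\lambda)$-small.

Let levels $2,\dots,L$ be a circuit from Lemma 2 computing $\pm b\psi_h(x_1)$. Let $f_1$ be $\frac12x_1^2$ minus the output. Assumptions 1 and 2 hold with $\ell=2^L$ and $\mu=\frac12$, and
$$F(x_1)=\tfrac12x_1^2\mp b\psi_h(x_1),\qquad F''\in[\tfrac12,\tfrac32],\qquad x^*=\pm b.$$

Choose $\lambda$ so that $b=3\sqrt\epsilon$, which gives $\lambda=C\epsilon^{1/\theta_{L-1}}$. No point is within $\sqrt\epsilon$ of both minimizers, and no point is $\epsilon$-stationary for both problems.

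The derivatives of $S$ up to order $p$ are bounded by $\lambda$. Lemma 6 therefore requires $c\,\epsilon^{-2/\theta_{L-1}}$ samples. By (3), this is the claimed bound. ∎

### A.5 Proof of Theorem 1: upper bound

By Lemma 4, every minimization in Algorithm 1 can be confined to a known cube containing the minimizer. All points used therefore lie in a bounded set. The regularity statements below are on bounded sets, with constants uniform over the class.

An *evaluation* at $z$ estimates, within $\delta$, all derivatives in Assumption 1 and all the differences
$$f_j(z)-f_j(0)=\mathbb E\langle\nabla f_j(\tau z;\xi),z\rangle,\qquad\tau\sim\mathrm{Unif}[0,1].\tag{7}$$
We will make $M=O(\log^C(1/\delta))$ evaluations. By Chebyshev's inequality, $CM\delta^{-2}$ samples each make all of them accurate with probability $2/3$. We work on this event and put $m=L-p$.

*Step 1: the last $p$ levels.* For $j>m$, the maps $R_j$ and $F_j$ have Lipschitz derivatives up to order $j-m$. These derivatives are fixed polynomials in two kinds of quantities, evaluated along $R_j(z_j)$:

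- the derivatives $D^sf_i$ with $i\ge j$ and $1\le s\le i-m$;
- the inverses of $\nabla^2_{ii}F_i$ with $i>j$.

This is clear for $j=L$. To pass from $j$ to $j-1>m$, differentiate the identity $\nabla_jF_j(u,y_j(u))=0$ up to $j-1-m$ times and apply the chain rule. For $j=m+1$, strong convexity and the Lipschitz gradient show that $y_{m+1}$, and hence $R_m$, is Lipschitz.

The inverted matrices are at least $\mu I$ and are given by the same formulas. So the formulas are Lipschitz near their true inputs. Also $i-m\le\min\{i,p\}$, so one evaluation supplies all the inputs.

Suppose $R_j$ can be computed within $C\delta$, where $j>m$. One more evaluation gives $\nabla F_j$ within $C\delta$. A projected gradient step with a small constant stepsize is a contraction, so $O(\log(1/\delta))$ steps give $y_j$ within $C\delta$. One more call gives $R_{j-1}$ within $C\delta$. By induction, $R_m$ is computed within $C\delta$ from polylogarithmically many evaluations.

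*Step 2: the remaining levels.* For $j=m,\dots,1$ and $\theta=\theta_{L-j}$, we claim:

- (a) $R_j$ is $\theta$-Hölder.
- (b) $R_j$ is computed within $C\delta^\theta$ from polylogarithmically many evaluations.

Step 1 is the case $j=m$. Assume both statements for some $j$.

By (a), $F_j$ is $\theta$-Hölder. As in the classical stability estimate [5], adding the quadratic growth inequalities at $y=y_j(u)$ and $y'=y_j(u')$ gives
$$
\mu\|y-y'\|^2\le F_j(u,y')-F_j(u',y')+F_j(u',y)-F_j(u,y)\le C\|u-u'\|^\theta.
$$
So $y_j$ is $\theta/2$-Hölder, and $R_{j-1}$ is $\theta^2/2$-Hölder.

By (b) and (7), $F_j-f_j(0)$ is computed within $C\delta^\theta$. This function is convex in $x_j$ and bounded on a larger cube, so it is Lipschitz in $x_j$ on the search cube. Lemma 5 and strong convexity give a point $\hat x_j$ with
$$\|\hat x_j-y_j\|^2\le C\delta^\theta.\tag{8}$$
By (a) and (b), computing $R_j$ at $(z_{j-1},\hat x_j)$ gives $R_{j-1}$ within $C\delta^{\theta^2/2}$. This completes the induction.

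For $j=1$, the same search yields (8) with $y_1=x^*$. Take $\delta=c\,\epsilon^{1/\theta_{L-1}}$. The total number of samples is $CM^2\delta^{-2}=\widetilde O(\epsilon^{-2/\theta_{L-1}})$. ∎

## Appendix B. Proof of the upper bounds with hidden smoothness

### B.1 Proof of Proposition 1

Implicit differentiation gives
$$\nabla y_i^\top=-\nabla^2_{<i,\,i}F_i\,[\nabla^2_{ii}F_i]^{-1}.$$
Both factors are bounded and Lipschitz, so $y_i$ and $\nabla y_i$ are Lipschitz. This is the argument of [7, Lemma 2].

With $g_i=\nabla(f_j\circ R_i)$, the chain rule gives (2). Since $\|\nabla_{>j}f_j\|\le\ell$, induction on (2) bounds the blocks $[g_i]_{>j}$ by a known constant. We may therefore project $[g_i]_i$ onto a fixed ball without changing the recursion. Each step of (2) is then Lipschitz in the point and in $g_i$. Hence $\nabla F$ is Lipschitz. ∎

### B.2 Auxiliary lemmas

A map has *cost exponent* $a\ge1$ if, for every input $z$ and $\delta\in(0,1]$, it can be estimated with root mean squared error $\delta$ from at most
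$$C\big(\delta^{-2a}+\log^C(e+\|z\|)\big)$$
samples. An error of $C\delta$ suffices, by rescaling $\delta$.

**Lemma 7.** *Let $\mathcal T(z,\cdot)$ be a contraction with constant factor $\nu<1$. Suppose its fixed point lies in a known centered ball of radius $\varrho\in[1,C(1+\|z\|)]$. If $\mathcal T$ has cost exponent $a$ on this ball, so does the fixed point.*

*Proof.* Let $\beta=(1+\nu)/2$. Start at $0$. At step $k$, estimate $\mathcal T$ with tolerance $\delta_k=\min\{1,\varrho\beta^k\}$ and project onto the ball.

The root mean squared errors satisfy $e_{k+1}\le\nu e_k+\varrho\beta^k$, so $e_k\le C\varrho\beta^k$. Stop when $\varrho\beta^k\le\delta$. Then $\sum_k\delta_k^{-2a}=O(\delta^{-2a}+\log\varrho)$.

The logarithmic costs of the $O(1+\log(\varrho/\delta))$ calls are absorbed by increasing $C$, using $A\log(1/\delta)\le A^2+\log^2(1/\delta)$. ∎

**Lemma 8.** *Under Assumptions 1–4, fix $j$ and $a\ge1$. Suppose that for every $i>j$, both $\nabla F_i$ and the products of $\nabla^2F_i$ with bounded vectors have cost exponent $a$. Then so do $R_j$ and $\nabla F_j$. The conclusion for $R_j$ needs only the hypothesis on gradients.*

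*Proof.* Lemma 7, applied to gradient steps, gives exponent $a$ for each $y_i$. These maps are Lipschitz, so computing them in order gives exponent $a$ for $R_j$.

At the computed outcome, average $O(\delta^{-2})$ samples of $\nabla f_j$ and run (2) with the projections of B.1. Each $v_i$ is the bounded fixed point of the contraction
$$v\mapsto v-(\nabla^2_{ii}F_i\,v-[g_i]_i)/\ell,$$
so Lemma 7 applies again. The steps of (2) are Lipschitz, so the errors add up to $C\delta$. The projections keep all query points within $C(1+\|z_j\|)$ of the origin. ∎

### B.3 Proof of the upper bounds in Theorems 2 and 3

*Dimension-free cost of a gradient.* By averaging, $\nabla F_L$ and products with $\nabla^2F_L$ have cost exponent $1$. For $i\ge2$ and bounded $v$, Assumption 4 gives
$$
\nabla^2F_i(z)v=\frac{\nabla F_i(z+\delta v)-\nabla F_i(z)}{\delta}+O(\delta).\tag{9}
$$
Using gradients with tolerance $\delta^2$, these products have at most twice the exponent of $\nabla F_i$.

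By Lemma 8 and downward induction, $\nabla F_j$ has exponent $2^{L-1-j}$ for $j<L$. So $\nabla F$ has exponent $a=2^{L-2}$. With gradients only, we use (9) for $i=L$ as well, and obtain $a=2^{L-1}$.

*Nonconvex case.* Let $L_F$ be a Lipschitz constant of $\nabla F$. Run $x^{k+1}=x^k-\hat g^k/L_F$ from $x^0=0$, where $\hat g^k$ estimates $\nabla F(x^k)$ with tolerance $\delta$. Smoothness gives
$$
F(x^{k+1})\le F(x^k)-\frac{\|\nabla F(x^k)\|^2-\|\hat g^k-\nabla F(x^k)\|^2}{2L_F}.
$$
Take $K=\lceil40L_F\Delta/\epsilon\rceil$ steps and $\delta^2=\epsilon/20$. A uniformly chosen iterate has $\mathbb E\|\nabla F\|^2\le\epsilon/10$, so it is $\epsilon$-stationary with probability at least $9/10$.

The expected path length is $O(\epsilon^{-1/2})$. Aborting when $\|x^k\|>1/\epsilon$ therefore costs probability $O(\sqrt\epsilon)$, and makes the logarithmic terms negligible. The total is $O(\epsilon^{-1-a})$ samples.

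*Strongly convex case.* Apply Lemma 7 to gradient steps on $F$ with $\delta^2=\epsilon/3$. This takes $O(\epsilon^{-a})$ samples, and all query points stay bounded.

*Strongly convex case in fixed dimension.* For $2\le j\le L-2$, estimate each coordinate of $\nabla F_j$ by a central difference of values with step $\sqrt\delta$. The bias is $O(\delta)$ by Assumption 4, so values with tolerance $\delta^{3/2}$ suffice.

By (7), the values of $F_j-f_j(0)$ have the same cost exponent as $R_j$. Lemma 8 and downward induction now give exponent $(3/2)^{L-1-j}$ for $\nabla F_j$, for $2\le j\le L-1$. At the top level, (9) and Lemma 8 give $a=2(3/2)^{L-3}$. ∎

### B.4 Proof of Propositions 2 and 3

In Proposition 2 we have $F_{j-1}=\pm\min_{x_j}F_j$. By Danskin's theorem and downward induction, each $y_j$ is Lipschitz and
$$\nabla F_j=\pm[\nabla f(R_j)]_{\le j}$$
is Lipschitz. The proof of Lemma 4 still applies. Lemma 7 and downward induction give cost exponent $1$ for every $R_j$ and $\nabla F_j$.

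In Proposition 3 we have $F_i=f_i$ for $i\ge2$. So Assumption 4 holds, and all Hessian products are sampled directly. Lemma 8 gives exponent $1$ for $\nabla F$.

In both cases, B.3 with $a=1$ finishes the proof. ∎

## Appendix C. Proof of the lower bounds with hidden smoothness

Constants in this appendix depend only on $L$. In all constructions $x_2,\dots,x_L$ are scalars, and
$$f_j=\tfrac12x_j^2-x_{j+1}\qquad(2\le j<L).$$

### C.1 Proof of the lower bound in Theorem 3(1)

Let $x_1$ be scalar and $f_1=\frac12x_1^2-x_2$. Choose the widths
$$h_1=h_2=r,\qquad h_j=h_{j-1}^{3/2}\ \ (3\le j<L),\qquad h_L=h_{L-1}.$$
Put $c=1/(2B^L)$, $Q_0=cr$ and $Q_j=Q_{j-1}\psi_{h_j}(x_j)$. Let $f_L=\frac12x_L^2\mp Q_L$.

Lemma 1 applies at each step with $\lambda=h=h_j$. It shows that:

- $Q_1$ is $(cBr^2,r)$-small;
- $Q_j$ is $(cB^jh_j^3,h_j)$-small for $2\le j<L$;
- $Q_L$ is $(h_L^4,h_L)$-small.

It also gives $F_j=\frac12x_j^2\mp Q_j$ for all $j$. Hence Assumptions 1, 2 and 4 hold, $F$ is strongly convex, and $x^*=\pm cr$.

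Take $cr=3\sqrt\epsilon$. Lemma 6 with $\eta=h_L^2$ requires $h_L^{-4}/18$ samples. Since $h_L=r^{(3/2)^{L-3}}$, this is $\Omega(\epsilon^{-2(3/2)^{L-3}})$. ∎

### C.2 Proof of Lemma 3

For $|t|\le2r$ we have $|t|\le H_j\le\dots\le H_2\le3r$. Each clipped factor in (4) has absolute value at most $6r\le1$. Hence $|P_{j-1}|\le|t|\le H_j$.

The function $x\chi(x/\sqrt{t^2+h^2})$ is smooth for $(t,h)\ne0$ and positively homogeneous of degree one in $(x,t,h)$. It vanishes when $|x|\ge2\sqrt{t^2+h^2}$. By compactness and scaling, for $i\le j$,
$$\|D^s\psi_{H_i(t)}(x_i)\|\le CH_i^{1-s}\le CH_iH_j^{-s}.$$
Also $\|D^sP_1\|\le CrH_j^{1-s}$. For $s=0$ this follows from $|t|\le H_j$, and for $s\ge1$ from $H_j\le3r$. Leibniz's rule now gives (5).

Finally, let $h_j=r^{2^{j-2}}$. Then $r\le H_2$ and $H_j^2=t^2+h_{j+1}\le2H_{j+1}$. Induction gives $rH_2\cdots H_{j-1}\le CH_j$. ∎

### C.3 Proof of the lower bound in Theorem 2

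Let $r=3\sqrt\epsilon$, $h_j=r^{2^{j-2}}$ and $h=h_L$. Let $u_1,\dots,u_T$ be orthonormal in $\mathbb R^{d_1}$. For a constant $K'\ge2$ chosen below, put
$$
\varrho=K'r\sqrt T,\qquad\rho(x)=x\,\chi(\|x\|^2/\varrho^2),\qquad t_i=\langle u_i,\rho(x_1)\rangle.
$$
Then $\|\rho\|^2\le2\varrho^2$, and $\|D^s\rho\|\le C\varrho^{1-s}$ for $1\le s\le3$.

*Step 1: the lower levels.* Take a smooth $\omega:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,3]$ and $0$ on $[4,\infty)$. With $P_j$ from (4), define
$$
\gamma_i=\chi\Big(2\sum_{k<i}\omega(t_k/r)^2\Big),\qquad G_j(z_j)=\sum_{i=1}^T\gamma_i\,P_j(t_i,x_2,\dots,x_j).
$$
Thus $\gamma_i=1$ if $t_k\ge4r$ for all $k<i$, and $\gamma_i=0$ if $t_k\le3r$ for some $k<i$. The $i$th summand is supported where $|t_i|\le2r$ and $t_k\ge3r$ for all $k<i$. These closed sets are pairwise disjoint.

As a function of $(t_1,\dots,t_T)$, each $\gamma_i$ satisfies $\|D^s\gamma_i\|\le Cr^{-s}$ for $s\le3$, uniformly in $T$. Indeed, on its support $\sum_k\omega(t_k/r)^2\le1$, so this sum has gradient at most $C/r$. Its higher derivatives are diagonal tensors with entries $O(r^{-s})$.

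Since $H_j\le3r$ and $\varrho\ge r$, the product and chain rules show that $G_j$ obeys (5), with $t=t_i$ on the $i$th support. In particular, for small $r$,
$$
\|D^2G_j\|\le\tfrac12,\quad\|D^3G_j\|\le C\quad(j\ge2),\qquad\|D^sG_1\|\le Cr^{2-s}.
$$

Set $f_L=\frac12x_L^2-G_L$. On the $i$th support, $G_j=G_{j-1}\psi_{H_j(t_i)}(x_j)$ and $|G_{j-1}|\le H_j(t_i)$. Outside the supports, both functions vanish. So $\frac12x_j^2-G_j$ is $\frac12$-strongly convex in $x_j$, with minimizer $G_{j-1}$. Downward induction gives
$$F_j=\tfrac12x_j^2-G_j,\qquad y_j=G_{j-1}\qquad(j\ge2).$$
Assumptions 2 and 4 follow.

*Step 2: the top level.* For a constant $K$, let $\varphi(0)=0$ and $\varphi'(s)=K(1-\chi(2s))\chi(s/4)$. Then $|\varphi|\le8K$ and $\varphi'\ge0$. Moreover $\varphi=0$ on $[-\frac12,\frac12]$, and $\varphi'(s)=K$ for $1\le|s|\le4$. Define
$$
f_1=\tfrac14\|x_1\|^2-r^2\sum_i\varphi(t_i/r)-x_2,\qquad\text{so that}\qquad F=\tfrac14\|x_1\|^2-r^2\sum_i\varphi(t_i/r)-G_1.
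$$
As a function of $t$, the middle term has gradient $O(r\sqrt T)$ and Hessian $O(1)$. Since $\|D^2\rho\|\le C/\varrho$, Assumption 1 holds. Also $F(0)-\inf F\le Cr^2T\le1$ for $T=\lfloor c/r^2\rfloor$.

We claim that
$$t_T<4r\quad\Longrightarrow\quad\|\nabla F(x_1)\|\ge r/2>\sqrt\epsilon.\tag{10}$$

First suppose $\|x_1\|<\varrho$, so that $\rho$ is the identity nearby. Let $i$ be the first index with $t_i<4r$, and put $s=t_i/r$. Then $\gamma_i=1$ and
$$
\langle u_i,\nabla F\rangle/r=s/2-\varphi'(s)-\psi_1'(s)-E.
$$
Here $E$ comes from differentiating the factors $\gamma_k$ with $k>i$. It vanishes unless $3<s<4$. By disjointness of the supports, it is bounded by a constant independent of $K$ and $T$. There are three cases.

- If $|s|\le1$, then $\psi_1'(s)=1$, so the right side is at most $-\frac12$.
- If $1\le|s|\le4$, it is at most $-\frac12$ once $K$ is large.
- If $s\le-4$, it is at most $-2$.

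Next suppose $\|x_1\|\ge\varrho$. Then $\|\nabla F\|\ge\varrho/2-Cr\sqrt T$, with $C$ independent of $K'$. A large $K'$ completes the proof of (10).

*Step 3: the samples.* For $\xi\sim\mathrm{Bernoulli}(q)$, let
$$
W=\sum_i\gamma_i\,P_L(t_i,x_2,\dots,x_L)\,\chi(t_i/h),\qquad f_L(\cdot\,;\xi)=f_L+(1-\xi/q)W.
$$
The other objectives are noiseless. On the support of the $i$th summand, $h\le H_L(t_i)\le3h$. Lemma 3 therefore gives $\|D^sW\|\le Ch^{3-s}$ for $s\le2$. Assumption 3 holds with $\sigma=1$ if $q=Ch^2$. With gradients only, $q=Ch^4$ suffices.

Suppose a query satisfies $|t_i|<h/2$ for all $i>n$. Near this query, the sample functions are unchanged if we delete all summands with $i>n+\xi$:

- In $f_1$, the terms $\varphi(t_i/r)$ with $i>n$ vanish.
- In $f_L(\cdot\,;0)$, the $i$th summand carries the factor $1-\chi(t_i/h)$, which vanishes for $i>n$.
- In $f_L(\cdot\,;1)$, we have $\gamma_i=0$ for $i\ge n+2$.

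*Step 4: the directions stay hidden.* Draw $(u_1,\dots,u_T)$ uniformly at random. Consider an algorithm with $N\le T/(10q)$ samples, and count its output as query $N+1$. Let $n_k=\xi_1+\dots+\xi_k$.

Define a modified run in which the $k$th query is answered with all sums truncated to $i\le n_k$. In this run, query $k$ depends only on the algorithm's random seed, the $\xi$'s, and the $u_i$ with $i\le n_{k-1}$. Conditionally on these, each later $u_i$ is uniform on the unit sphere of a subspace of dimension at least $d_1-T$. Chebyshev's inequality gives
$$
\Pr\big(|t_i|\ge h/2\big)\le\frac{8\varrho^2}{h^2(d_1-T)}.
$$
For large $d_1$, a union bound shows that, with probability at least $9/10$, every query $k$ has $|t_i|<h/2$ for all $i>n_{k-1}$. On this event, Step 3 and induction on $k$ show that the true run equals the modified run.

By Markov's inequality, $n_N<T$ with probability at least $9/10$. So with probability at least $4/5$, the output has $|t_T|<h/2$, and it fails by (10). The same failure probability holds for some fixed choice of the $u_i$.

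Hence more than $T/(10q)$ samples are necessary. Since $T=\Theta(1/\epsilon)$ and $h^2=\Theta(\epsilon^{2^{L-2}})$, both lower bounds of Theorem 2 follow. ∎

### C.4 Proof of the lower bounds in Theorem 3(2) and 3(3)

Use the construction of C.3 with $T=1$, but set $f_1=\frac\Lambda2\|x_1\|^2-x_2$. Here $\Lambda$ is a constant with $\Lambda\ge2+\sup\|D^2G_1\|$ for all $r$. Then $F=\frac\Lambda2\|x_1\|^2-G_1$ is strongly convex, with $x^*=(r/\Lambda)u_1$.

Take $r=2\Lambda\sqrt\epsilon$. Any point within $\sqrt\epsilon$ of $x^*$ has $t_1\ge r/(2\Lambda)$. So whenever $h\le r/\Lambda$, Steps 3 and 4 show that $\Omega(h^{-2})$ samples are necessary.

For part (2), keep $h=r^{2^{L-2}}$. This is at most $r/\Lambda$ for $L\ge3$ and small $r$, and the bound is $\Omega(\epsilon^{-2^{L-2}})$.

For part (3), take $h_2=\dots=h_L=h$ with an arbitrary $h\in(0,r/\Lambda]$. All widths then equal the same $H\le1$, and (5) reads $\|D^sP_j\|\le CrH^{j-s}$. This still gives $\|D^2G_j\|\le\frac12$ for $j\ge2$. Since $L\ge3$, it also gives $\|D^sP_L\|\le CH^{3-s}$.

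Assumptions 1–3 therefore hold with constants independent of $h$. Letting $h\to0$ with $\epsilon$ fixed shows that no finite number of samples suffices in all dimensions. ∎
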